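\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Proximal Augmented Lagrangian Method with Randomized Parallel
Splitting: Beyond $O(1/K)$ for Many Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for convex programs with $n$ linearly coupled blocks reduce
the error caused by the coupling at the rate $O(1/K)$, where $K$ counts passes
over the blocks. This is the rate of Fast PL-ADMM-PS by Lu, Li, Lin and Yan, of
its successors, and of randomized block methods. We propose Fast PALM with
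Randomized Splitting, which learns during the run which blocks to sample. With
$K$ gradients per block, and $K$ passes of proximal steps and linear maps up to
logarithmic factors, it attains the error
\[
O\left(\frac{\sum_i L_iD_i^2}{K^2}
+\frac{\rho\sum_i\|\A_i\|D_i}{K\sqrt{\min\{K,n\}}}\right).
\]
Here $\rho$ bounds a multiplier and $D_i$ is the unknown distance of block $i$
to a solution. The coupling term thus decays as $K^{-3/2}$ for $K\le n$, without
strong convexity or bounded domains. We also prove that no randomized method can
improve this term by more than logarithmic factors.
\end{abstract}

\section{Introduction}

We study the separable convex program with $n\ge2$ blocks
\begin{equation}\label{prob}
\min_{x_1,\dots,x_n}\ f(x)=\sum_{i=1}^n\big(g_i(x_i)+h_i(x_i)\big),
\qquad\text{s.t.}\quad \A x=\sum_{i=1}^n\A_ix_i=b,
\end{equation}
in finite dimensional Euclidean spaces. Each $g_i$ is convex with an
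$L_i$-Lipschitz gradient. Each $h_i$ is proper, closed and convex, with a
computable proximal operator. Each $\A_i\neq0$ is linear. We write $g=\sum_ig_i$,
$h=\sum_ih_i$ and $\|x\|_L^2=\sum_iL_i\|x_i\|^2$. We assume that a saddle point
exists, that is, $\A x^*=b$ and $-\A^T\lambda^*\in\partial f(x^*)$, and put
\[
G(x)=f(x)-f(x^*)+\ip{\lambda^*}{\A x-b}\ \ge0 .
\]
All methods start at $x^0=0$, $\lambda^0=0$. This can be arranged by translating
$x$ and adding an affine function to $g$. Let
\[
D_i=\|x_i^*\|,\qquad
\Delta_p=\Big(\sum_{i=1}^n\big(\|\A_i\|D_i\big)^p\Big)^{1/p},\quad 1\le p\le2 .
\]
A \emph{call} evaluates, for one block $i$, either $\nabla g_i$, a proximal
operator of $h_i$, or a product with $\A_i$ or $\A_i^T$. A \emph{pass} is $n$
calls. A \emph{parallel step} is a batch of calls that do not depend on one
another. The notation $\tilde O$ hides logarithmic factors.

Problem (\ref{prob}) covers group sparse recovery, matrix decomposition and
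resource allocation. In such models a few blocks may carry most of the solution,
and one does not know which. Then $\Delta_1$ is comparable to $\Delta_2$, while
in general $\Delta_2\le\Delta_1\le\sqrt n\Delta_2$.

Lu, Li, Lin and Yan \cite{LLLY} gave two accelerated solvers for (\ref{prob}).
Their Fast Proximal Augmented Lagrangian Method (Fast PALM) has the rate
$O(1/K^2)$, but each iteration solves a subproblem that couples all blocks. Their
Fast Proximal Linearized ADMM with Parallel Splitting (Fast PL-ADMM-PS) needs
only $O(1)$ passes per iteration. Their Theorem 2 states that after $K$
iterations with penalty $\beta$,
\begin{equation}\label{old}
G(x^K)+\frac{\beta\alpha}{2}\|\A x^K-b\|^2\le
\frac{2L_{\max}\|x^*\|^2}{(K+1)^2}+\frac{2\beta\eta_{\max}D_X^2}{K+1}
+\frac{2D_\Lambda^2}{\beta(K+1)} .
\end{equation}
Here $\alpha\le1/(n+1)$, $\eta_{\max}>n\max_i\|\A_i\|^2$, and $D_X$, $D_\Lambda$
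are the diameters of primal and dual sets that are assumed to be bounded. In
particular $\eta_{\max}D_X^2\ge n\Delta_2^2$.

Later work dispensed with boundedness, estimated the objective error and the
infeasibility separately, and obtained nonergodic rates \cite{Xu,LiLin,TZ,ST}.
The middle term of (\ref{old}) kept its order. In a Jacobi method with proximal
weights satisfying $\mathrm{Diag}(\eta_iI)\succeq\A^T\A$, it is
$\beta\sum_i\eta_iD_i^2/K\ge\beta\Delta_2^2/K$. The order $1/K$ is optimal in
terms of $\|\A\|$ when only full products with $\A$ and $\A^T$ are used
\cite{OX}. The recent fully split $O(1/K^2)$ rate of \cite{CSR} requires a smooth
objective and depends on the smallest nonzero singular value of $\A$.

Another approach is to update randomly chosen blocks \cite{ATFC,CERS,AFC}. For
$g=0$, uniform sampling gives an expected error of order
$(\beta\Delta_2^2+\|\lambda^*\|^2/\beta)/K$ after $K$ passes, which removes the
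factor $n$ from (\ref{old}). Nonuniform sampling does better when the important
blocks are known beforehand. However, any fixed distribution gives some block a
probability of at most $1/n$, and that block may carry the solution.

In this paper we determine, up to logarithmic factors, the best possible coupling
term when the individual $D_i$ are unknown. There are two contributions.
\begin{itemize}
\item First, we propose Fast PALM with Randomized Splitting (Fast PALM-RS). With
$\tilde O(K)$ passes it satisfies a bound of the form (\ref{old}) in which
$\eta_{\max}D_X^2$ is replaced by
\begin{equation}\label{EK}
E_K=\min_{1\le p\le2}\frac{\Delta_p^2}{\nu^{2/p-1}}
\ \le\ \min\Big\{\Delta_2^2,\frac{\Delta_1^2}{\nu}\Big\},
\qquad \nu=\min\{K,n\}.
\end{equation}
The case $p=2$ recovers the rate of uniform sampling. For $K\le n$, the case
$p=1$ turns the middle term of (\ref{old}) into $\beta\Delta_1^2/K^2$.
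\item Second, we prove a matching lower bound for all $n$, $K$ and $p\in[1,2]$.
It applies to arbitrary randomized methods, with no linear span assumption.
\end{itemize}
Table \ref{tab} compares the rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
\hline
Fast PL-ADMM-PS & Uniform sampling & Fast PALM-RS & Lower bound\\ \hline
$\sqrt n\,\Delta\rho/K$ & $\Delta\rho/K$ &
$\Delta\rho/\big(K\sqrt{\min\{K,n\}}\big)$ &
$\Delta\rho/\big(K\sqrt{\min\{K,n\}}\big)$\\ \hline
\end{tabular}
\caption{Guarantees after $K$ passes, up to constant and logarithmic factors, for
$g=0$, $\Delta_1\le\Delta$, $\|\lambda^*\|\le\rho$ and the best $\beta$. The
first entry takes the $\|\A_i\|$ equal, $D_X=\|x^*\|$ and $D_\Lambda=\rho$.}
\label{tab}
\end{table}

The work closest to ours in technique is that of Carmon, Jambulapati, Jin and
Sidford \cite{CJJS}, extended in \cite{CH}. They minimize the maximum of $n$
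smooth Lipschitz functions with $\tilde O(n\epsilon^{-2/3}+\sqrt
n\,\epsilon^{-1})$ queries, and show that the first term is necessary. Our
exponents for $p=1$ are the same. The idea of reusing sampling probabilities
inside a small ball is theirs. In their problem the probabilities come from a
softmax. Problem (\ref{prob}) has no such structure, and its dual components need
not be smooth, Lipschitz or finite. We create stable probabilities through the
proximal term of the augmented Lagrangian method.

\section{Fast PALM with an Entropic Proximal Term}

This section describes the outer loop. Its inputs are $K\ge1$, a penalty
$\beta>0$, an accuracy $\epsilon>0$, and a number $\kappa\in[1,n]$ that trades
parallel steps for accuracy. The main case is $\kappa=n$. Our target is
\begin{equation}\label{target}
\epsilon_K=\frac{\sum_iL_iD_i^2}{K^2}
+\frac n\kappa\cdot\frac{\beta E_K}{K}+\frac{\|\lambda^*\|^2}{\beta K}.
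\end{equation}

We normalize the problem in two ways. Dividing $f$ by $\beta$ reduces the penalty
to $1$ and divides $L_i$, $\lambda^*$, $G$, $\epsilon$ and $\epsilon_K$ by
$\beta$. Rescaling a block changes neither $L_iD_i^2$ nor $\|\A_i\|D_i$. In the
algorithms, the propositions and their analysis we therefore assume
\begin{equation}\label{norm}
\beta=1,\qquad \|\A_i\|^2=\kappa/n\le1 .
\end{equation}
The theorems and corollaries are stated for the original data.

Let $t_0=0$ and $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. Then
$t_k^2-t_k=t_{k-1}^2$ and $T:=t_K\ge K/2$. Set
\[
R^2=2K\epsilon,\qquad \ell=\lceil2\ln(n+1)\rceil,\qquad
W=\frac{R}{\ell\sqrt\nu},\qquad \eta=\frac{R^2}{4K}.
\]
The proximal term is $\omega(x)=\sum_i\varphi(\|x_i\|)$, where
\begin{equation}\label{phi}
\varphi(0)=0,\qquad \varphi'(r)=W\ln(1+r/W)+r/n .
\end{equation}
Entropic regularizers of this kind come from online learning \cite{GHS,JC}. The
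curvature of $\varphi(\|\cdot\|)$ at $u$ is at least $1/w(u)$, where
\[
w(u)=1+\|u\|/W
\]
is the \emph{weight} of $u$. Thus a block that has moved far takes long steps.

Algorithm 1 keeps the interpolation and the growing penalty of Fast PALM
\cite{LLLY}. It is written in dual averaging form \cite{Nes,Tseng}.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: Outer loop of Fast PALM-RS}\smallskip\hrule\smallskip
\textbf{Initialize:} $x^0=z^0=s^0=0$, $\lambda^0=0$.
\textbf{For} $k=1,\dots,K$, set
\begin{align*}
y^k&=(1-1/t_k)x^{k-1}+z^{k-1}/t_k,\\
\Omega_i^k(u)&=\frac1T\Big(t_k^2h_i(u)
+\ip{s_i^{k-1}+t_k\nabla g_i(y_i^k)}{u}+L_i\|u\|^2\Big)+\varphi(\|u\|).
\end{align*}
Use Algorithm 2 to find $z^k$ such that, with
\[
\lambda^k=\lambda^{k-1}+\frac{t_k}{T}(\A z^k-b),\qquad
\psi_k(x)=\sum_i\Omega_i^k(x_i)+\frac{t_k}{T}\ip{\lambda^k}{\A x},
\]
we have
\begin{equation}\label{crit}
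\psi_k(z^k)\le\min\psi_k+\eta .
\end{equation}
Set $s^k=s^{k-1}+t_k\big(\nabla g(y^k)+\A^T\lambda^k\big)$ and
$x^k=(1-1/t_k)x^{k-1}+z^k/t_k$.
\smallskip\hrule
\end{minipage}
\medskip

\begin{proposition}\label{outer}
Let $k\le K$, and let $z^1,\dots,z^k$ be any points satisfying (\ref{crit}) in
Algorithm 1. Put $\Gamma_k=\psi_k(x^*)-\min\psi_k$. Then
$\lambda^k=(t_k^2/T)(\A x^k-b)$ and
\begin{equation}\label{energy}
\frac{t_k^2}{T}G(x^k)+\frac14\|\lambda^k\|^2
+\frac12\sum_{j=1}^k\|\lambda^j-\lambda^{j-1}\|^2+\Gamma_k
\le6K\max\{\epsilon,\epsilon_K\}.
\end{equation}
If $\epsilon\ge\epsilon_K$, the right side equals $3R^2$, and the minimizer
$\bar z$ of $\psi_k$ satisfies $\sum_iw(\bar z_i)\le10\ell^2n$.
\end{proposition}

The first two terms of (\ref{energy}) give the rate, and the other two make the
subproblems cheap. The third term shows that a typical move of the multiplier has
length $O(R/\sqrt K)=\tilde O(W)$. Over a distance $W/2$, the weight of each
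block minimizer changes by at most a factor of two. The fourth term keeps the
total weight at $\tilde O(n)$, and this total is the condition number seen by a
method that samples blocks in proportion to their weights.

\section{Fast PALM with Randomized Parallel Splitting}

We now solve the subproblem. Fix $k$ and write $\Omega_i=\Omega_i^k$,
$\B_i=(t_k/T)\A_i$ and $c=\lambda^{k-1}-(t_k/T)b$. Define
\[
\Omega_{i,\lambda}(u)=\Omega_i(u)+\ip{\lambda}{\B_iu},\qquad
u_i(\lambda)=\argmin\Omega_{i,\lambda},\qquad
F_i(\lambda)=-\min\Omega_{i,\lambda}.
\]
The dual subproblem is to minimize
\[
H=F+Q,\qquad F=\sum_iF_i,\qquad Q(\lambda)=\tfrac12\|\lambda-c\|^2 .
\]
Since $\Omega_i$ is strongly convex, $F_i$ is convex and differentiable with
$\nabla F_i(\lambda)=-\B_iu_i(\lambda)$. The minimizer $\bar\lambda$ of $H$
satisfies $\bar\lambda=c+\B u(\bar\lambda)$. Hence the choice
$z^k=u(\bar\lambda)$ would give $\lambda^k=\bar\lambda$ and minimize $\psi_k$
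exactly.

Given a failure probability $\delta\in(0,1)$, set
\begin{gather*}
Z_0=120\ell^2n,\qquad M=300\ell^2K,\qquad m=\lceil22\ell\sqrt\kappa\rceil,
\qquad\theta=1/m,\\
\zeta=\frac{W^2}{200n^3KR},\qquad
\sigma=\frac{\delta\zeta^2}{10nZ_0MW},\qquad
I=\Big\lceil\log_{4/3}\frac{60n^2R^2M}{\delta\zeta^2}\Big\rceil .
\end{gather*}
Let $\tilde u_i(\lambda)$ be a point at which $\Omega_{i,\lambda}$ has a
subgradient of norm at most $\sigma$. Lemma \ref{bisect} computes such a point by
bisection, using only the ordinary proximal operator of $h_i$.

Algorithm 2 minimizes $H$ over a sequence of small balls, as in \cite{CJJS}.
Inside a ball it runs a restarted mini-batch form of Katyusha \cite{AZ}. When the
total weight is too large for sampling to be cheap, one gradient step already
makes enough progress.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 2: Randomized parallel splitting}\smallskip\hrule\smallskip
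\textbf{Initialize:} $\mu=\lambda^{k-1}$. \textbf{Repeat} the following
\emph{round}.
\begin{enumerate}
\item Compute all $\tilde u_i(\mu)$ and $e=\mu-c-\B\tilde u(\mu)$. If
$\|e\|\le3n^2\zeta$, \textbf{return} $z^k=\tilde u(\mu)$.
\item Set $q_i=2+\|\tilde u_i(\mu)\|/W$ and $Z=\sum_iq_i$. If $Z>Z_0$, set
$\mu\leftarrow\mu-e/(2Z)$ and end the round.
\item Let $\N$ be the closed ball with center $\mu$ and radius $W/2$. Set
$\mu_a=\mu$, run $I$ epochs, and set $\mu\leftarrow\mu_a$.
\end{enumerate}
An \emph{epoch} computes all $\tilde u_i(\mu_a)$, sets $\mu_x=\mu_z=\mu_a$, and
makes $4m$ steps. Each step draws a multiset $S$ of $m$ independent indices with
probabilities $q_i/Z$ and sets
\begin{align*}
\mu_y&=\theta\mu_z+\theta\mu_a+(1-2\theta)\mu_x,\\
\tilde v&=-\B\tilde u(\mu_a)-\frac1m\sum_{i\in S}\frac Z{q_i}
\B_i\big(\tilde u_i(\mu_y)-\tilde u_i(\mu_a)\big),\\
\mu_z^+&=\argmin_{\lambda\in\N}\ \theta\ip{\tilde v}{\lambda}+\theta Q(\lambda)
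+\tfrac12\|\lambda-\mu_z\|^2,\qquad
\mu_x^+=\mu_y+\theta(\mu_z^+-\mu_z).
\end{align*}
The epoch ends by replacing $\mu_a$ with the mean of the $4m$ points $\mu_x^+$.
\smallskip\hrule
\end{minipage}
\medskip

\begin{proposition}\label{inner}
A round of Algorithm 2 that starts at $\mu$ has the following properties.
\begin{enumerate}
\item[(a)] If it returns, then (\ref{crit}) holds and
$\|\lambda^k-\bar\lambda\|\le R/(2K)$.
\item[(b)] If $\|\mu-\bar\lambda\|\le\zeta$, then it returns.
\item[(c)] Suppose that it does not return, $\|\mu-\bar\lambda\|^2\le6R^2$ and
$\sum_iw(u_i(\bar\lambda))\le Z_0/12$. Then, with probability at least
$1-\delta/M$, its result $\mu^+$ satisfies
\[
\|\mu^+-\bar\lambda\|\le\zeta\qquad\text{or}\qquad
\|\mu^+-\bar\lambda\|^2\le\|\mu-\bar\lambda\|^2-W^2/20 .
\]
\end{enumerate}
\end{proposition}

\begin{theorem}\label{main}
Let $K\ge1$, $\beta,\epsilon>0$, $\kappa\in[1,n]$ and $\delta\in(0,1)$, and let
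$\epsilon_K$ be given by (\ref{target}). Whenever Fast PALM-RS terminates,
\begin{equation}\label{rate}
G(x^K)+\frac{\beta K}{8}\|\A x^K-b\|^2\le12\max\{\epsilon,\epsilon_K\}.
\end{equation}
If $\epsilon\ge\epsilon_K$, then with probability at least $1-\delta$ it
terminates after $K$ evaluations of each $\nabla g_i$ and
\[
O\big(nK\log^4n\,\log^2(nK/\delta)\big)\ \text{calls, made in}\quad
O\big(\sqrt\kappa\,K\log^3n\,\log^2(nK/\delta)\big)\ \text{parallel steps}.
\]
The implied constants are absolute.
\end{theorem}

With $\kappa=1$, the work and the number of parallel steps are those of Fast
PL-ADMM-PS up to logarithms, and $nE_K\le\eta_{\max}D_X^2$. So (\ref{rate})
contains the bound (\ref{old}) up to a constant, without any boundedness
assumption. With $\kappa=n$, the same work reduces the middle term by a further
factor $n$. The method uses neither $p$ nor the $D_i$, and $\epsilon_K$ need not
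be known either.

\begin{corollary}\label{double}
Run Fast PALM-RS with $\epsilon=\epsilon_0,2\epsilon_0,4\epsilon_0,\dots$. Abort
each run that exceeds the call bound of Theorem \ref{main}, and stop at the first
run that terminates. Let
$J=1+\lceil\log_2\max\{1,\epsilon_K/\epsilon_0\}\rceil$. With probability at
least $1-\delta$, at most $J$ runs are made and the left side of (\ref{rate}) is
at most $12\max\{\epsilon_0,2\epsilon_K\}$.
\end{corollary}

For $\rho\ge\|\lambda^*\|$, define
\[
\mathrm{err}_\rho(x)=f(x)-f(x^*)+2\rho\|\A x-b\|.
\]
Since $G\ge0$, it bounds both $|f(x)-f(x^*)|$ and $\rho\|\A x-b\|$.

\begin{corollary}\label{tuned}
Suppose that $\sum_iL_iD_i^2\le\mathcal L$, $\Delta_p\le\Delta$ and
$\|\lambda^*\|\le\rho$, where $\Delta,\rho>0$. Take
\[
\kappa=n,\qquad\beta=\frac{\rho\,\nu^{1/p-1/2}}{\Delta},\qquad
\epsilon=\frac{\mathcal L}{K^2}+\frac{2\Delta\rho}{K\nu^{1/p-1/2}} .
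\]
With probability at least $1-\delta$, Fast PALM-RS gives
$\mathrm{err}_\rho(x^K)\le21\epsilon$ after $\tilde O(nK)$ calls. For $p=1$, an
error $\tau$ therefore costs
\[
\tilde O\Big(n+n\sqrt{\mathcal L/\tau}+n(\Delta\rho/\tau)^{2/3}
+\sqrt n\,\Delta\rho/\tau\Big)\ \text{calls}.
\]
\end{corollary}

On the same class, the term proportional to $1/\tau$ is $n^{3/2}\Delta\rho/\tau$
for (\ref{old}) and $n\Delta\rho/\tau$ for uniform sampling.

\section{Lower Complexity Bound}

The coupling term of Corollary \ref{tuned} is optimal, including its change of
behavior at $K=n$. In the next theorem a method may choose its calls and its
output as arbitrary measurable functions of earlier answers and of its own
randomness.

\begin{theorem}\label{lower}
Let $n\ge2$, $K\ge1$, $p\in[1,2]$ and $\Delta,\rho>0$. There is a dimension,
depending only on $n$ and $K$, in which the following holds. For every randomized
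method making at most $nK$ calls, there is a problem (\ref{prob}) with $g_i=0$,
each $\A_i$ the identity, $\Delta_p\le\Delta$ and $\|\lambda^*\|\le\rho$, on which
the output $\hat x$ satisfies
\[
\mathrm{err}_\rho(\hat x)\ge\frac{\Delta\rho}{180\,K\min\{K,n\}^{1/p-1/2}}
\]
with probability at least $1/3$.
\end{theorem}

The proof hides a chain of constraints in random directions and gives its links
to random blocks. These devices come from \cite{WS} and \cite{CJJS}. We adapt them
to the primal error of (\ref{prob}), and one chain covers all $p$ and both regimes
of $K$.

\section{Conclusions}

Fast PALM-RS improves the bound (\ref{old}) of Lu, Li, Lin and Yan at the same
total cost up to logarithmic factors. On the class $\Delta_p\le\Delta$, its
coupling term is smaller than the guarantee of uniform block sampling by the
factor $\min\{K,n\}^{1/p-1/2}$, and Theorem \ref{lower} shows that no further
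polynomial gain is possible. There is no gain over uniform sampling when all
$\|\A_i\|D_i$ are equal, since then $E_K=\Delta_2^2$. Unlike Fast PL-ADMM-PS, the
method is randomized and fixes $K$ in advance. We have not optimized the
logarithmic factors or tested the method numerically.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Section A collects properties of the proximal term. Section B analyzes the outer
loop, Section C the complete method, and Section D the lower bound. The
normalization (\ref{norm}) is in force until the proof of Theorem \ref{main} is
complete, so $\|\B_i\|^2\le\kappa/n\le1$.

\section{Some Lemmas}

For two points of the same block, put
\[
d(u,u')=\frac{\|u-u'\|^2}{\max\{w(u),w(u')\}} .
\]
We have $\|u-u'\|\ge W|w(u)-w(u')|$, and $(a-a')^2/\max\{a,a'\}\ge a-2a'$ for all
$a,a'>0$. Hence
\begin{equation}\label{mass}
d(u,u')\ge W^2\big(w(u)-2w(u')\big).
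\end{equation}

\begin{lemma}\label{stable}
The function $\varphi(\|\cdot\|)$ is $1/n$-strongly convex and has a
$2$-Lipschitz gradient. Let $u=u_i(\lambda)$ and $u'=u_i(\lambda')$. Then
\begin{gather}
\Omega_{i,\lambda}(x)-\Omega_{i,\lambda}(u)\ge\tfrac12d(x,u)
\quad\text{for all }x,\label{growth}\\
d(u,u')\le\ip{\lambda-\lambda'}{\B_i(u'-u)},\label{mono}\\
\|u-u'\|\le\min\big\{n,\max\{w(u),w(u')\}\big\}\,\|\B_i\|\,\|\lambda-\lambda'\|.
\label{lip}
\end{gather}
If $\|\lambda-\lambda'\|\le W/2$, then $w(u')\le2w(u)$.
\end{lemma}

\begin{proof}
At a point $x$ of norm $r$, the Hessian of $\varphi(\|\cdot\|)$ has eigenvalues
$\varphi''(r)$ and $\varphi'(r)/r$, both read as $1+1/n$ at $r=0$. Since
$a/(1+a)\le\ln(1+a)\le a$, they lie in $[1/w(x)+1/n,\,2]$. This proves the first
sentence. As $w$ is convex, $\Omega_{i,\lambda}$ is strongly convex on the segment
$[x,u]$ with modulus $1/\max\{w(x),w(u)\}$, which gives (\ref{growth}).

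Adding (\ref{growth}) for $(\lambda,x=u')$ and for $(\lambda',x=u)$ gives
(\ref{mono}). The same argument gives (\ref{mono}) with $\|u-u'\|^2/n$ on the
left. Cauchy--Schwarz then yields (\ref{lip}). Finally, if
$\|\lambda-\lambda'\|\le W/2$, then (\ref{lip}) gives
$|w(u)-w(u')|\le\frac12\max\{w(u),w(u')\}$.
\end{proof}

\begin{lemma}\label{bisect}
A point $\tilde u_i(\lambda)$ can be computed with one product with $\A_i^T$ and
$O\big(\log(2+n\|u_i(\lambda)\|/\sigma)\big)$ proximal operators of $h_i$. It
satisfies $\|\tilde u_i(\lambda)-u_i(\lambda)\|\le n\sigma\le\zeta$.
\end{lemma}

\begin{proof}
Write $\Omega_{i,\lambda}=P+\varphi(\|\cdot\|)$ and $u=u_i(\lambda)$. Let
$\chi(r)=\varphi'(r)/r\in(1/n,2]$, extended continuously to $r=0$. For
$a\in[1/n,2]$, the point $v_a=\argmin\{P+\frac a2\|\cdot\|^2\}$ costs one proximal
operator of $h_i$ and depends continuously on $a$. Since $-av_a\in\partial
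P(v_a)$, the computable vector
\[
r_a=\big(\chi(\|v_a\|)-a\big)v_a
\]
is a subgradient of $\Omega_{i,\lambda}$ at $v_a$.

The factor $\chi(\|v_a\|)-a$ is positive at $a=1/n$ and nonpositive at $a=2$. At
any zero we have $v_a=u$, so its only zero is $a^*=\chi(\|u\|)$, and bisection on
its sign converges to $a^*$. Monotonicity of $\partial P$ gives
$a\|v_a-u\|\le|a-a^*|\|u\|$. Using the Lipschitz constant in Lemma \ref{stable},
\[
\|r_a\|\le2\|v_a-u\|+a\|v_a-u\|+|a-a^*|\|u\|\le5n|a-a^*|\|u\|.
\]
Thus $\|r_a\|\le\sigma$ after the stated number of steps. The last claim follows
from $1/n$-strong convexity and $\zeta\le W$.
\end{proof}

\begin{lemma}\label{size}
If $\epsilon\ge\epsilon_K$, then
\[
\|x^*\|_L^2/T+\|\lambda^*\|^2\le R^2,\qquad
\sum_iD_i\le\ell nW,\qquad\omega(x^*)\le\tfrac32R^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from (\ref{target}) and $T\ge K/2$. Let $p$ attain the
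minimum in (\ref{EK}) and let $D=(D_1,\dots,D_n)$. By (\ref{target}) and
(\ref{norm}),
\[
\|D\|_p\le R\nu^{1/p-1/2}=\ell W\nu^{1/p}.
\]
H\"older's inequality gives $\|D\|_1\le n^{1-1/p}\|D\|_p\le\ell nW$. Consequently
$\ln(1+D_i/W)\le\ln\ell+\ln(n+1)\le\ell$, and (\ref{phi}) gives
\[
\varphi(D_i)\le\min\{D_i^2,\ell WD_i\}+\frac{D_i^2}{2n}
\le(\ell W)^{2-p}D_i^p+\frac{D_i^2}{2n}.
\]
The first terms sum to at most $\ell^2W^2\nu=R^2$. The second terms sum to at
most $\|D\|_p^2/(2n)\le R^2/2$.
\end{proof}

\section{Convergence Analysis of the Outer Loop}

\begin{proof}[Proof of Proposition \ref{outer}]
Put $\psi_0=\|\cdot\|_L^2/T+\omega$, which has minimum $0$ at $z^0$, and
$\Gamma_0=\psi_0(x^*)$. For $k\ge1$,
\[
T\psi_k=T\psi_{k-1}+t_kl_k,\qquad
l_k(x)=h(x)+\ip{\nabla g(y^k)+\A^T\lambda^k}{x}.
\]
The function $T\psi_{k-1}-\|\cdot\|_L^2$ is convex. Comparing with the midpoint of
$z^k$ and $z^{k-1}$ gives
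\[
T\psi_{k-1}(z^k)+T\psi_{k-1}(z^{k-1})\ge2T\min\psi_{k-1}
+\tfrac12\|z^k-z^{k-1}\|_L^2 .
\]
Using (\ref{crit}) at $k$ and at $k-1$, we obtain
\[
T\min\psi_k\ge T\min\psi_{k-1}+t_kl_k(z^k)+\tfrac12\|z^k-z^{k-1}\|_L^2-2T\eta .
\]
Equivalently,
\begin{equation}\label{b1}
t_k\big(l_k(z^k)-l_k(x^*)\big)+\tfrac12\|z^k-z^{k-1}\|_L^2
\le T(\Gamma_{k-1}-\Gamma_k+2\eta).
\end{equation}

Next we bound the left side from below. Let $\hat g\le g$ be the linearization of
$g$ at $y^k$, and read $t_0^2f(x^0)$ as zero. We have
$x^k-y^k=(z^k-z^{k-1})/t_k$ and $t_k^2x^k=t_{k-1}^2x^{k-1}+t_kz^k$. Smoothness of
the $g_i$ and convexity of $h$ give
\[
t_k^2f(x^k)\le t_{k-1}^2f(x^{k-1})+t_k\big(\hat g(z^k)+h(z^k)\big)
+\tfrac12\|z^k-z^{k-1}\|_L^2 .
\]
Moreover, $\hat g(z^k)\le g(x^*)+\ip{\nabla g(y^k)}{z^k-x^*}$ and
$t_k\A(z^k-x^*)=T(\lambda^k-\lambda^{k-1})$. So the left side of (\ref{b1}) is at
least
\[
t_k^2\big(f(x^k)-f(x^*)\big)-t_{k-1}^2\big(f(x^{k-1})-f(x^*)\big)
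+T\ip{\lambda^k}{\lambda^k-\lambda^{k-1}} .
\]
The inner product equals
$\frac12(\|\lambda^k\|^2-\|\lambda^{k-1}\|^2+\|\lambda^k-\lambda^{k-1}\|^2)$.
Summing over the first $k$ iterations and dividing by $T$, we get
\[
\frac{t_k^2}T\big(f(x^k)-f(x^*)\big)+\frac12\|\lambda^k\|^2
+\frac12\sum_{j=1}^k\|\lambda^j-\lambda^{j-1}\|^2+\Gamma_k
\le\frac{\|x^*\|_L^2}T+\omega(x^*)+2K\eta .
\]

Since $t_k^2x^k=\sum_{j\le k}t_jz^j$ and $t_k^2=\sum_{j\le k}t_j$, we have
$\lambda^k=(t_k^2/T)(\A x^k-b)$. Add the inequality
$\ip{\lambda^*}{\lambda^k}-\frac14\|\lambda^k\|^2\le\|\lambda^*\|^2$. Then the
left side of (\ref{energy}) is at most
\begin{equation}\label{b2}
\|x^*\|_L^2/T+\|\lambda^*\|^2+\omega(x^*)+R^2/2 .
\end{equation}
For $\epsilon\ge\epsilon_K$, Lemma \ref{size} bounds this by $3R^2=6K\epsilon$.
Since $W\ln(1+r/W)$ is nondecreasing in $W$, the quantity (\ref{b2}) is
nondecreasing in $\epsilon$. It is therefore at most $6K\epsilon_K$ when
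$\epsilon<\epsilon_K$. This proves (\ref{energy}).

Finally let $\epsilon\ge\epsilon_K$. All terms on the left of (\ref{energy}) are
nonnegative, so $\Gamma_k\le3R^2\le3\ell^2nW^2$. By (\ref{growth}) and
(\ref{mass}), $\Gamma_k\ge\frac{W^2}2\sum_i\big(w(\bar z_i)-2w(x_i^*)\big)$. With
Lemma \ref{size}, this gives
$\sum_iw(\bar z_i)\le2(n+\ell n)+6\ell^2n\le10\ell^2n$.
\end{proof}

\section{Convergence Analysis of Fast PALM-RS}

\begin{proof}[Proof of Proposition \ref{inner}]
The function $H$ is $1$-strongly convex. By (\ref{lip}), its gradient is
$(1+n^2)$-Lipschitz. By Lemma \ref{bisect}, $\|e-\nabla H(\mu)\|\le n\zeta$. Since
$W\le R$, we also have $\zeta\le R/(200n^3K)$.

\smallskip
(a) On return, $\lambda^k=c+\B z^k=\mu-e$. Hence $\Omega_{i,\lambda^k}$ has a
subgradient at $z_i^k$ of norm at most $\sigma+3n^2\zeta\le4n^2\zeta$. Each of the
$n$ blocks is $1/n$-strongly convex, so
\[
\psi_k(z^k)-\min\psi_k\le n\cdot\tfrac n2(4n^2\zeta)^2=8n^6\zeta^2\le\eta .
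\]
Also $\|\mu-\bar\lambda\|\le\|\nabla H(\mu)\|\le4n^2\zeta$, and thus
$\|\lambda^k-\bar\lambda\|\le7n^2\zeta\le R/(2K)$.

\smallskip
(b) In this case $\|e\|\le(1+n^2)\zeta+n\zeta\le3n^2\zeta$.

\smallskip
(c) We show that, with the stated probability, $\mu^+$ is within $\zeta$ of a
point $\lambda^\sharp$ such that
\begin{equation}\label{sharp}
\lambda^\sharp=\bar\lambda\qquad\text{or}\qquad
\|\lambda^\sharp-\bar\lambda\|^2\le\|\mu-\bar\lambda\|^2-W^2/12 .
\end{equation}
This suffices. In the second case, passing from $\lambda^\sharp$ to $\mu^+$ adds
at most $2\sqrt6R\zeta+\zeta^2\le6R\zeta\le0.03W^2$ to the squared distance, and
$1/12-0.03>1/20$.

Write $w_i=w(u_i(\mu))$ and $\bar w_i=w(u_i(\bar\lambda))$. Lemma \ref{bisect} and
$\zeta\le W$ give $w_i\le q_i\le3w_i$.

\smallskip
\emph{Case 1: $Z>Z_0$.} Let $\lambda^\sharp=\mu-\nabla H(\mu)/(2Z)$, which is
within $\zeta$ of $\mu^+$. Put
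\[
Y=\|\mu-\bar\lambda\|^2+\sum_id\big(u_i(\mu),u_i(\bar\lambda)\big).
\]
We have $\nabla H(\mu)=\mu-\bar\lambda-\B(u(\mu)-u(\bar\lambda))$. So (\ref{mono})
gives $\ip{\nabla H(\mu)}{\mu-\bar\lambda}\ge Y$, and Cauchy--Schwarz gives
\[
\|\nabla H(\mu)\|^2\le\Big(1+\sum_i\max\{w_i,\bar w_i\}\Big)Y\le2ZY .
\]
Therefore $\|\lambda^\sharp-\bar\lambda\|^2\le\|\mu-\bar\lambda\|^2-Y/(2Z)$. By
(\ref{mass}), $Y\ge W^2(Z/3-Z_0/6)\ge W^2Z/6$. This proves (\ref{sharp}).

\smallskip
\emph{Case 2: $Z\le Z_0$.} Let $\lambda^\sharp$ minimize $H$ over $\N$. If
$\lambda^\sharp\ne\bar\lambda$, then $\lambda^\sharp$ lies on the boundary and
$\nabla H(\lambda^\sharp)$ is a positive multiple of $\mu-\lambda^\sharp$.
Convexity gives $\ip{\mu-\lambda^\sharp}{\bar\lambda-\lambda^\sharp}\le0$, so
$\|\lambda^\sharp-\bar\lambda\|^2\le\|\mu-\bar\lambda\|^2-W^2/4$. Thus
(\ref{sharp}) holds. It remains to show that the epochs approximate
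$\lambda^\sharp$.

All their points lie in $\N$, where $w(u_i(\cdot))\le2q_i$ by Lemma \ref{stable}.
By (\ref{lip}), $\nabla F$ is Lipschitz on $\N$ with constant
\[
L_F=2\kappa Z/n\le240\ell^2\kappa,\qquad\text{so that}\quad L_F\theta^2\le\tfrac12 .
\]
Consider one step and condition on the past. Let $\hat F$ be the linearization of
$F$ at $\mu_y$, and let $V=F(\mu_a)-\hat F(\mu_a)$. By the definition of $F_i$ and
(\ref{growth}),
\[
V=\sum_i\Big(\Omega_{i,\mu_a}(u_i(\mu_y))-\Omega_{i,\mu_a}(u_i(\mu_a))\Big)
\ge\sum_i\frac{\|u_i(\mu_y)-u_i(\mu_a)\|^2}{4q_i}.
\]
Let $v$ be defined like $\tilde v$, with the exact $u_i$. Then
$\E v=\nabla F(\mu_y)$ and
\begin{equation}\label{var}
\theta^2\,\E\|v-\nabla F(\mu_y)\|^2
\le\theta^3\sum_i\frac Z{q_i}\frac\kappa n\|u_i(\mu_y)-u_i(\mu_a)\|^2
\le2L_F\theta^3V\le\theta V .
\end{equation}
Since $q_i\ge2$, we have $\|\tilde v-v\|\le(n+Z)n\sigma\le2nZ_0\sigma$. Put
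$\sigma'=2nZ_0\sigma W=\delta\zeta^2/(5M)$.

Smoothness and Young's inequality give
\[
F(\mu_x^+)\le F(\mu_y)+\theta\ip v{\mu_z^+-\mu_z}
+\tfrac12\|\mu_z^+-\mu_z\|^2+\theta^2\|v-\nabla F(\mu_y)\|^2 .
\]
Since $\N$ has diameter $W$, the optimality of $\mu_z^+$ gives
\begin{multline*}
\theta\ip v{\mu_z^+-\lambda^\sharp}+\theta Q(\mu_z^+)
+\tfrac12\|\mu_z^+-\mu_z\|^2+\tfrac12\|\mu_z^+-\lambda^\sharp\|^2\\
\le\theta Q(\lambda^\sharp)+\tfrac12\|\mu_z-\lambda^\sharp\|^2+\theta\sigma' .
\end{multline*}
Convexity gives
$Q(\mu_x^+)\le\theta Q(\mu_z^+)+\theta Q(\mu_a)+(1-2\theta)Q(\mu_x)$. Add these
three inequalities, take expectations, and use (\ref{var}) together with
\begin{align*}
F(\mu_y)+\theta\ip{\nabla F(\mu_y)}{\lambda^\sharp-\mu_z}+\theta V
&=\theta\hat F(\lambda^\sharp)+\theta F(\mu_a)+(1-2\theta)\hat F(\mu_x)\\
&\le\theta F(\lambda^\sharp)+\theta F(\mu_a)+(1-2\theta)F(\mu_x).
\end{align*}
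With $\Phi=H-H(\lambda^\sharp)$, the result is
\[
\E\big[\Phi(\mu_x^+)+\tfrac12\|\mu_z^+-\lambda^\sharp\|^2\big]
\le(1-2\theta)\Phi(\mu_x)+\theta\Phi(\mu_a)
+\tfrac12\|\mu_z-\lambda^\sharp\|^2+\theta\sigma' .
\]

On $\N$ we have $\Phi\ge\frac12\|\cdot-\lambda^\sharp\|^2$. Summing over the $4m$
steps of an epoch, conditionally on its start, gives
$2\theta\sum\E\Phi(\mu_x^+)\le6\Phi(\mu_a)+4\sigma'$. By convexity the new point
$\mu_a^+$ satisfies $\E\Phi(\mu_a^+)\le\frac34\Phi(\mu_a)+\sigma'/2$. Initially
$\Phi(\mu)\le H(\mu)-H(\bar\lambda)\le6n^2R^2$. After $I$ epochs, therefore,
\[
\tfrac12\E\|\mu^+-\lambda^\sharp\|^2\le(3/4)^I\,6n^2R^2+2\sigma'
\le\frac{\delta\zeta^2}{2M}.
\]
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If the method terminates, Proposition \ref{inner}(a) gives (\ref{crit}) at every
iteration. Take $k=K$ in (\ref{energy}), substitute $\lambda^K=T(\A x^K-b)$, and
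divide by $T\ge K/2$. This proves (\ref{rate}) under (\ref{norm}). Multiplying by
$\beta$ restores the original data.

Now let $\epsilon\ge\epsilon_K$, and suppose that iteration $k$ has been reached.
Let $\bar\lambda^j$ solve the $j$th dual subproblem, and put
$a_j=\|\lambda^{j-1}-\bar\lambda^j\|$. Apply Proposition \ref{outer} to the actual
points $z^1,\dots,z^{k-1}$ followed by the exact solution $u(\bar\lambda^k)$. We
obtain
\[
\sum_{j<k}\|\lambda^j-\lambda^{j-1}\|^2+a_k^2\le6R^2,\qquad
\sum_iw(u_i(\bar\lambda^k))\le Z_0/12 .
\]
So the two bounds assumed in Proposition \ref{inner}(c) hold in the first round of
iteration $k$. They persist as long as the conclusion of (c) holds. By
Proposition \ref{inner}(a) we also have
\[
\sum_{j\le k}a_j^2\le12R^2+2K\Big(\frac R{2K}\Big)^2\le13R^2 .
\]

Say that a round \emph{fails} if it neither returns nor satisfies the conclusion
of (c). Conditionally on no earlier failure, a round fails with probability at
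most $\delta/M$. Hence, with probability at least $1-\delta$, there is no failure
among the first $M$ rounds of the whole run. Until a failure occurs, (b) and (c)
show that iteration $j$ has at most $2+20a_j^2/W^2$ rounds. The total is at most
$2K+260\ell^2\nu<M$, so on this event the method terminates within $M$ rounds.

On the same event, every $\lambda$ at which a block is evaluated is within
$\sqrt6R+W/2\le3R$ of the current $\bar\lambda$. By (\ref{lip}),
$\|u_i(\lambda)\|\le Z_0W+3nR$. The ratios $R/\zeta$ and $R/\sigma$ are bounded by
a fixed power of $nK/\delta$. Thus both $I$ and the count in Lemma \ref{bisect}
are $O(\log(nK/\delta))$. A round evaluates at most $n+I(n+4m^2)$ points
$\tilde u_i$, in at most $1+I(1+4m)$ batches. Multiplying by $M$ and by the cost
of a bisection gives the two stated bounds. The remaining operations of
Algorithm 1 take $O(n)$ calls per iteration, including one gradient per block.
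\end{proof}

\begin{proof}[Proof of Corollary \ref{double}]
Run $J$ is the first with $\epsilon\ge\epsilon_K$. If it is reached, it terminates
within the call bound with probability at least $1-\delta$. Each of the first $J$
runs has $\epsilon\le\max\{\epsilon_0,2\epsilon_K\}$, and (\ref{rate}) applies to
whichever terminates first.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tuned}]
We have $\beta E_K\le\rho^2/\beta=\Delta\rho/\nu^{1/p-1/2}$, so
$\epsilon\ge\epsilon_K$. With $r=\A x^K-b$,
\[
\mathrm{err}_\rho(x^K)\le G(x^K)+3\rho\|r\|
\le G(x^K)+\frac{\beta K}8\|r\|^2+\frac{18\rho^2}{\beta K}\le21\epsilon .
\]
For $p=1$, use $1/(K\sqrt\nu)\le K^{-3/2}+1/(K\sqrt n)$ and solve for $K$.
\end{proof}

\section{Analysis of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{lower}]
We construct a random problem and bound the probability over both the problem and
the method. Averaging then yields a fixed problem.

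\smallskip
\emph{The problem.} Put
\[
N=24K+1,\qquad N'=N+320nKN^4,\qquad\gamma=\frac\rho{N^{3/2}},\qquad
\xi=\frac{\Delta}{\sqrt{2N}\,\min\{N,n\}^{1/p-1/2}} .
\]
Let $v_1\in\mathbb R^{N'}$ be a fixed unit vector, and extend it to a uniformly
random orthonormal system $v_1,\dots,v_N$. Set $v_{N+1}=0$. For $t=1,\dots,N$,
\emph{link} $t$ is the inequality
\[
\ip{v_t-v_{t+1}}\lambda\le\gamma .
\]
Split the blocks into two groups, each of size at least
$\lfloor n/2\rfloor\ge n/3$. Independently of everything else, give link $t$ a
uniformly random \emph{owner} $o_t$, from the first group for odd $t$ and from the
second for even $t$.

Let $C_i$ be the set of $\lambda$ with $\|\lambda\|\le2\rho$ that satisfy all
links owned by $i$. Let $g_i=0$, let $\A_i$ be the identity, and define
\[
h_i(u)=\max_{\lambda\in C_i}\ip\lambda u,\qquad b=\xi v_1 .
\]
Consider
\[
x_i^*=\xi\sum_{t:\,o_t=i}(v_t-v_{t+1}),\qquad
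\lambda^\circ=\gamma\sum_{t=1}^N(N+1-t)v_t .
\]
We have $\sum_ix_i^*=b$ and $\|\lambda^\circ\|\le\rho$, and every link is tight at
$\lambda^\circ$. Hence $\lambda^\circ\in\partial h_i(x_i^*)$, the pair
$(x^*,-\lambda^\circ)$ is a saddle point, and $f(x^*)=\xi\gamma N$.

No block owns two consecutive links. So a block with $N_i$ links has
$D_i\le\xi\sqrt{2N_i}$, and $\Delta_2\le\xi\sqrt{2N}$. At most $\min\{N,n\}$ of
the $D_i$ are nonzero. H\"older's inequality gives $\Delta_p\le\Delta$.

\smallskip
\emph{A sufficient condition for a large error.} Let
$\lambda'=\lambda^\circ+\gamma N\sum_{t=1}^Nv_t$. It has norm at most $2\rho$ and
satisfies all links except the last. Thus $\lambda'\in C_i$ for $i\ne o_N$. The
point $\lambda'-\gamma Nv_N$ has norm at most $2\rho$ and satisfies all links
except link $N-1$, so it lies in $C_{o_N}$. If $\ip{v_N}{x_{o_N}}\le0$, it follows
that $f(x)\ge\ip{\lambda'}{\sum_ix_i}$, and therefore
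\begin{equation}\label{bigerr}
\mathrm{err}_\rho(x)\ge\ip{\lambda'}b-f(x^*)=\xi\gamma N
=\frac{\Delta\rho}{\sqrt2\,N\min\{N,n\}^{1/p-1/2}} .
\end{equation}
Since $N\le25K$ and $125\sqrt2<180$, this is at least the bound in the theorem.

\smallskip
\emph{A simulated run.} Gradients and linear maps reveal nothing. By Moreau's
identity, a proximal call to $h_i$ amounts to a projection onto $C_i$. We answer
these projections by a simulation with a counter $t$, initially $1$. When block
$i$ is called, first increase $t$ by one if $i=o_t$. Then project onto the set
defined by $\|\lambda\|\le2\rho$ and by those links of $i$ whose index is below
$t$. Abandon the simulation if $t$ reaches $N$. An answer given with counter value
$t$, and the history before it, use no vector beyond $v_1,\dots,v_t$.

First, the counter is unlikely to reach $N$. For this estimate, let the method
keep calling blocks cyclically after it has produced its output. Stage $t$
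consists of the calls submitted while the counter equals $t$. Given the earlier
stages, the sequence of blocks called until the first hit does not depend on
$o_t$. So each stage has more than $n/6$ calls with conditional probability at
least $1/2$. To complete all $24K$ stages within $nK$ calls, fewer than $6K$ of
them can be this long. By Hoeffding's inequality for a binomial variable with
parameters $(24K,1/2)$, this has probability at most $e^{-3K}<0.05$.

The event that the counter stays below $N$, and the output $\hat x$ on this event,
are unchanged when $v_N$ is replaced by $-v_N$. Hence, with probability at least
$0.95/2$, the simulation is completed and $\ip{v_N}{\hat x_{o_N}}\le0$.

Second, the simulated answers are likely to be correct. Consider an answer
$\lambda$ for block $i$, given with counter value $t$. Block $i$ does not own link
$t$, because consecutive links have different owners. Its omitted links therefore
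involve only vectors $v_j$ with $j>t$. If $|\ip{v_j}\lambda|\le\gamma/2$ for all
these $j$, then $\lambda\in C_i$. Being the projection onto a superset of $C_i$,
it is then the true projection.

Condition on $v_1,\dots,v_t$, the owners and the randomness of the method. Each
$v_j$ with $t<j\le N$ is uniform on the unit sphere of a subspace of dimension at
least $N'-N$. Since $\|\lambda\|\le2\rho$, Chebyshev's inequality gives
\[
\Pr\big(|\ip{v_j}\lambda|>\gamma/2\big)\le\frac{16N^3}{N'-N}.
\]
A union bound over $nK$ calls and $N$ vectors shows that some answer is wrong with
probability at most $0.05$. Thus the true run satisfies (\ref{bigerr}) with
probability at least $0.475-0.05>1/3$.
\end{proof}

\end{document}
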